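# Global Landscape of Maximum-Likelihood TDOA-Based Source Localization for Planar Convex Arrays and Its Algorithmic Implications

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the maximum-likelihood (ML) objective for locating a source from time-difference-of-arrival (TDOA) measurements. Liu, Pun, and So showed that for small noise it is strongly convex near its minimizer. We determine what happens far from the minimizer. Suppose that $m\ge3$ non-collinear sensors in the plane lie on the boundary of their convex hull, and that the source and the search are confined to this hull. Without noise, the source is then the only stationary point, and convex position is necessary for this to hold for all sources and all weightings of the sensors. Under i.i.d. Gaussian errors of any variance $\sigma^2$, with high probability every stationary point is within $O(\sigma/\sqrt m)$ of the source. If the source is not at a sensor and $\sigma$ is at most a small multiple of $\sqrt m$, then with high probability the stationary point is unique and projected gradient descent converges to it linearly from every initial point. The constants are explicit and depend on the geometry, chiefly through the worst-case Fisher information per sensor. The noiseless result extends in two directions. In any dimension, it holds on every connected open region that contains the source and in which all minimal subarrays have non-singular Fisher information. In the plane, it holds for first-arrival times in every smooth medium on a disc whose boundary is strictly convex for the medium and carries the sensors.**

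## I. Introduction

Time-difference-of-arrival (TDOA) measurements make it possible to locate an emitter without access to its clock, and they are widely used in wireless positioning and acoustic monitoring. The maximum-likelihood (ML) estimate minimizes a non-convex function, and many methods avoid this function. Some square the measurement equations and solve the resulting surrogate problem [1], [2]. Others use semidefinite relaxation [3]. Local methods that work on the likelihood itself are cheap [4], and some are known to approach stationary points [5], but a stationary point need not be optimal.

Liu, Pun, and So [6] raised the question of whether such methods get trapped. They showed that for small noise the objective is strongly convex near the ML estimate, and they used the closed-form estimate of [1] as the initial point. The asymptotically efficient estimator of [7] also refines a preliminary estimate. These results do not describe the objective far from the source. The global results that we know of concern other questions. When the emission time is known, the objective is globally strongly convex under a condition on the geometry and the noise [8]. For squared ranges, adding variables can remove local minima [9], [10]. The exact solutions of the noiseless TDOA equations are also well understood [11], [12], but uniqueness of the exact solution does not exclude other local minima.

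In this paper, we answer the question of [6] for sources inside planar arrays in convex position, such as the array simulated there. The objective is neither modified nor lifted. We only restrict the search to a convex region with the sensors on its boundary. We make three contributions.

First, we prove a local-to-global principle for noiseless data in $\mathbb R^n$. If every subarray of $n+1$ sensors has non-singular Fisher information throughout a connected open region containing the source, then the source is the only stationary point in that region. For sensors in general position, this condition is also necessary if the conclusion is to hold for all sources and weights (Theorem 1). Inside the hull of a planar array, it amounts to convex position (Corollary 1).

Second, for planar arrays in convex position, we bound the slope of the noiseless objective from below on the whole search region (Theorem 2). The bound involves only the matrix that governs the local analysis in [6]. It gives an error bound for all stationary points at every noise level. For a source away from the sensors and noise below an explicit threshold, it also gives uniqueness and linear convergence from every initial point (Theorems 3 and 4). For well-spread arrays of $m$ sensors, the threshold grows like $\sqrt m$, which is the best possible order. A variant tolerates a small fraction of arbitrarily corrupted sensors when the others are exact (Corollary 2).

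Third, we show that the planar result does not depend on straight-line propagation. It holds for noiseless first-arrival times in any smooth medium on a disc with strictly convex boundary, even if the medium has lenses, caustics, or trapped rays (Theorem 5).

Several ingredients are classical. Squaring the equations, and the second solution that this produces for $n+1$ sensors, are standard in satellite positioning [12], [13]. Counting sign changes of residuals is standard in nonlinear approximation [14]. Theorem 5 uses Monge's uncrossing inequality and the cyclic order of shortest paths in a disc, which is central to [15]. On simple manifolds, the fact that a difference of two boundary distance functions has only two critical points appears in [16].

Section II sets up the problem, and Section III describes the algorithm. Section IV contains the analysis. Section V works through examples, including some that mark the limits of the results, and Section VI concludes.

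## II. Problem Formulation

Let $\mathcal A=\{a_1,\dots,a_m\}\subset\mathbb R^n$ be a set of distinct sensors, where $n\ge2$ and $m\ge n+1$. Write
$$\tau_i(x)=\|x-a_i\|,\qquad u_i(x)=\frac{a_i-x}{\tau_i(x)}=-\nabla\tau_i(x).$$
A source at $x^\star$ produces the measurements
$$d_i=\tau_i(x^\star)-\tau_1(x^\star)+g_i-g_1,\qquad i=1,\dots,m,$$
where $g_i$ is the error at sensor $i$ and $d_1=0$. If the $g_i$ are independent Gaussians with mean zero and variances $\sigma^2/w_i$, then the ML estimate over a region $K$ minimizes $\min_b\sum_iw_i(\tau_i(x)-d_i-b)^2$. After a shift of $b$, this problem reads
$$\hat x\in\arg\min_{x\in K}\Big\{f(x):=\min_{b\in\mathbb R}\sum_{i=1}^m w_i\big(\tau_i(x)-\tau_i(x^\star)-g_i-b\big)^2\Big\}.\tag{1}$$
For $w_i=1$, the function $f$ is exactly the objective of [6]. We allow arbitrary positive weights in Sections IV-A and IV-F, and otherwise take $w_i=1$ unless stated. We write $f_0$ for the objective with $g=0$.

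Let $r_i(x)$ be the expression in parentheses in (1) at the optimal $b$. Then
$$\sum_iw_ir_i(x)=0,\qquad \nabla f(x)=-2\sum_iw_ir_i(x)u_i(x)\quad(x\notin\mathcal A).\tag{2}$$
We call $x\in K$ *stationary* if $f(z)\ge f(x)-o(\|z-x\|)$ as $z\to x$ in $K$. This includes all local minimizers, even those at a sensor or on $\partial K$, and all points with zero gradient.

Finally, define the symmetric matrix $J(x)$ by
$$h^TJ(x)h=\min_{\alpha\in\mathbb R}\sum_i\big(h^Tu_i(x)-\alpha\big)^2.\tag{3}$$
It is the matrix $\Phi(x)^TQ^{-1}\Phi(x)$ of [6], and $J(x)/\sigma^2$ is the Fisher information of a source at $x$.

## III. A Lightweight Solution Method

### A. Projected Gradient Descent Method

Let $K$ be compact and convex with non-empty interior, and let $\Pi_K$ be the projection onto $K$. We use the iteration
$$x^{k+1}=\Pi_K\Big(x^k-\frac1{8m}\nabla f(x^k)\Big).\tag{4}$$
A step costs $O(m)$ operations and one projection. At a sensor $a_j\in\partial K$, we define $\nabla f(a_j)$ as the limit of $\nabla f$ along the segment to $a_j$ from a fixed interior point of $K$.

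### B. Search Region and Initialization

The initial point $x^0\in K$ is arbitrary. We require only the following.

*Assumption 1:* We have $n=2$. The set $K$ is compact and convex, has non-empty interior and diameter $D$, and contains $x^\star$. The sensors lie on $\partial K$ and are labeled in cyclic order. Moreover,
$$\kappa:=\frac1m\inf_{x\in K\setminus\mathcal A}\lambda_{\min}(J(x))>0 .$$

Since $\operatorname{trace}J\le m$, we have $\kappa\le1/2$.

The condition $\kappa>0$ is automatic when $K=\operatorname{conv}\mathcal A$. Indeed, let $W$ be the minimal width of $K$. For $x\in K\setminus\mathcal A$ and a unit vector $h$, the numbers $h^T(a_i-x)$ have a non-negative maximum and a non-positive minimum, which differ by at least $W$. Hence two of the numbers $h^Tu_i(x)$ differ by at least $W/D$, and (3) gives
$$\kappa\ge\frac{W^2}{2mD^2}.\tag{5}$$
For well-spread arrays, $\kappa$ is bounded below independently of $m$; see Example 2.

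## IV. Theoretical Analysis

We first identify the regions in which $f_0$ has no spurious stationary point. We then quantify this under Assumption 1 and derive the consequences for noisy data. Heterogeneous media are treated last.

### A. Stationary Points of the Noiseless Objective

For an index set $I$, let $A_I$ be the matrix with rows $a_i^T$, and let $M_I(z)$ be the matrix with rows $[\tau_i(z),\,(a_i-z)^T]$, where $i\in I$. We call a set $I$ of $n+1$ sensors *regular* at $z\notin\mathcal A$ if $M_I(z)$ is non-singular. By (3), this says that the Fisher information of these sensors alone is positive definite at $z$.

*Theorem 1:* Let $\Omega\subset\mathbb R^n\setminus\mathcal A$ be open and connected.

(a) Suppose that every set of $n+1$ sensors is regular at every point of $\Omega$. Then, for every $x^\star\in\Omega$ and all positive weights, $x^\star$ is the only stationary point of $f_0$ in $\Omega$.

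(b) Suppose that some $n+1$ affinely independent sensors fail to be regular at some point of $\Omega$. Then there are $x^\star\in\Omega$ and positive weights for which $f_0$ has a local minimizer in $\Omega\setminus\{x^\star\}$.

*Proof:* (a) Write $y=x^\star$, and suppose that $x\in\Omega\setminus\{y\}$ is stationary. Put $v=y-x$ and $\ell=\|v\|$. Let $b$ be optimal at $x$, so that $r_i=\tau_i(x)-\tau_i(y)-b$.

The number $b$ is a weighted mean of the numbers $\tau_i(x)-\tau_i(y)\in[-\ell,\ell]$. If $|b|=\ell$, then all sensors lie on the line through $x$ and $y$, contrary to regularity. Hence $\nu:=\ell^2-b^2>0$. Expanding squares gives
$$\big(\tau_i(x)+\tau_i(y)-b\big)\,r_i=-2b\,\tau_i(x)+2v^T(a_i-x)-\nu,\tag{6}$$
$$\big(\tau_i(x)+\tau_i(y)+b\big)\,r_i=-2b\,\tau_i(y)+2v^T(a_i-y)+\nu.\tag{7}$$
Both factors multiplying $r_i$ are at least $\ell-|b|>0$.

*Case 1: all $r_i$ vanish.* Fix a set $I$ of $n+1$ sensors, and put $\zeta=\frac2\nu(-b,v)$ and $\omega=(b,v)$. By (6), $M_I(x)\zeta=\mathbf 1$. Therefore
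$$M_I(y)=M_I(x)-\mathbf 1\omega^T=M_I(x)(\mathrm{Id}-\zeta\omega^T).$$
Since $\omega^T\zeta=2$, we get $\det M_I(y)=-\det M_I(x)$. This is impossible, because $\det M_I$ is continuous and non-zero on the connected set $\Omega$.

*Case 2: some $r_i$ is non-zero.* By (2), the coefficients $c_i=w_ir_i/\tau_i(x)$ give a non-trivial linear dependence among the rows $[\tau_i(x),(a_i-x)^T]$, with $c_ir_i>0$ on its support. Choose a dependence with this sign property whose support $T$ is minimal.

By regularity, $|T|\ge n+2$. If $|T|>n+2$, there is a second, non-proportional dependence supported in $T$. Adding a multiple of it until a coefficient first vanishes contradicts minimality. Thus $|T|=n+2$.

Define $c(z),\gamma\in\mathbb R^T$ by
$$c(z)^Tt=\det[\,t,\ M_T(z)\,],\qquad \gamma^Tt=\det[\,\mathbf 1,\ t,\ A_T\,]\qquad\text{for all }t\in\mathbb R^T.$$
For $z\in\Omega$, the vector $c(z)$ spans the left null space of $M_T(z)$. Its entries are signed maximal minors of $M_T(z)$, so each has a constant non-zero sign on $\Omega$. After exchanging two rows if necessary, we therefore have
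$$c_i(z)\,r_i>0\qquad\text{for all }i\in T,\ z\in\Omega.$$
Column operations show that
$$\chi(z):=\mathbf 1^Tc(z)=\sum_{i\in T}\gamma_i\tau_i(z).$$
Multiply (6) by $c_i(x)$, multiply (7) by $c_i(y)$, and sum each over $T$. We obtain $-\nu\chi(x)>0$ and $\nu\chi(y)>0$, so
$$\chi(x)<0<\chi(y).\tag{8}$$
In particular $\gamma\ne0$. Hence $[\mathbf 1,A_T]$ has rank $n+1$, and $\gamma$ spans its left null space.

By connectedness, $\chi(z)=0$ for some $z\in\Omega$. At this point $c(z)$ annihilates $\mathbf 1$ and $M_T(z)$, and hence also $A_T$. Thus $c(z)=\lambda\gamma$ for some $\lambda$. Multiplying both (6) and (7) by $c_i(z)$ and summing now gives
$$-2b\lambda\,\chi(x)>0,\qquad -2b\lambda\,\chi(y)>0 .$$
So $\chi(x)$ and $\chi(y)$ have the same sign, contradicting (8).

(b) Let $I$ be affinely independent and not regular at $z\in\Omega$. Define $p(x)\in\mathbb R^n$ and $q(x)\in\mathbb R$ by
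$$\tau_i(x)=p(x)^T(a_i-x)+q(x),\qquad i\in I.$$
Then $\det M_I(x)=q(x)\det[\mathbf 1,A_I]$, so $q(z)=0$. It follows that $p(z)^Tu_i(z)=1$ for $i\in I$. These unit vectors are not all equal, so $\|p(z)\|>1$.

The function $q$ is real analytic on the connected set $\mathbb R^n\setminus\mathcal A$. It is positive inside the simplex spanned by $I$, where it is a convex combination of the $\tau_i$. Hence there are points $x$ arbitrarily close to $z$ with $q(x)\neq0$. For such a point, put
$$b=\frac{-2q(x)}{\|p(x)\|^2-1},\qquad x^\star=x+b\,p(x)\ne x .$$
Expanding gives $\tau_i(x^\star)^2=(\tau_i(x)-b)^2$ for $i\in I$. If $x$ is close enough to $z$, then $x,x^\star\in\Omega$ and $\tau_i(x^\star)=\tau_i(x)-b$ for $i\in I$.

Give weight $1$ to the sensors in $I$ and weight $\varepsilon$ to the others. For $\varepsilon=0$, the point $x$ is a zero of $f_0$ with positive definite Hessian, since $I$ is regular at $x$. So $f_0$ is positive on the boundary of a small closed ball about $x$ contained in $\Omega\setminus\{x^\star\}$. By continuity in $\varepsilon$, this ball has a local minimizer in its interior for all small $\varepsilon>0$. ■

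*Corollary 1:* Let $n=2$. Suppose that the sensors are not collinear and lie in a compact convex set $K$, and let $\Omega=\operatorname{int}K\setminus\mathcal A$. Then $x^\star$ is the only stationary point of $f_0$ in $\Omega$, for all $x^\star\in\Omega$ and all positive weights, if and only if every sensor lies on $\partial K$.

*Proof:* Three distinct points of a circle are never collinear. Thus three sensors are regular at $z$ exactly when they are seen from $z$ in distinct directions. Boundary points of $K$ are seen in distinct directions from every interior point, so Theorem 1(a) gives sufficiency.

If $a_j\in\operatorname{int}K$, then some $z\in\Omega$ near $a_j$ sees $a_j$ and another sensor in the same direction. Add a third sensor off their line and apply Theorem 1(b). ■

### B. Global Slope of the Objective Function

We now make the planar result quantitative and include the boundary of $K$. The next lemma provides a direction along which no residual grows in magnitude to first order.

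*Lemma 1:* Let $K\subset\mathbb R^2$ be compact and convex with non-empty interior. Let $x,y\in K$ with $\ell=\|x-y\|>0$, and put
$$G(a)=\|a-x\|+\ell-\|a-y\|\in[0,2\ell],\qquad u(a)=\frac{a-x}{\|a-x\|}.$$
For every $\beta\in[0,2\ell]$, there are a unit vector $h$ and $\alpha\in[-1,1]$ such that $x+\frac\beta2h\in K$ and the function $s(a)=h^Tu(a)-\alpha$ satisfies
$$\big(G(a)-\beta\big)\,s(a)\ge\frac\beta4\,|s(a)|^3\qquad\text{for all }a\in\partial K\setminus\{x\}.\tag{9}$$

*Proof:* The pairs $(h,\alpha)$ range over a compact set, and the conclusions pass to limits. We may therefore assume that $x,y\in\operatorname{int}K$ and $0<\beta<2\ell$.

The line through $x$ and $y$ cuts $\partial K$ into two arcs. For $a$ on either arc, let $\theta\le\theta'$ be the angles in $[0,\pi]$ that $a-x$ and $a-y$ make with $y-x$. Since $x$ and $y$ are interior points, both angles increase from $0$ to $\pi$ along the arc. For $\theta<\pi$, the law of sines gives $G(a)=\Gamma(\theta,\theta')$, where
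$$\Gamma(\theta,\theta')=\frac{2\ell\cos\frac\theta2\cos\frac{\theta'}2}{\cos\frac{\theta'-\theta}2}=\frac{2\ell}{1+\tan\frac\theta2\tan\frac{\theta'}2}.$$
Let $\tilde a$ be a later point of the same arc, with angles $\tilde\theta=\theta+\varphi<\pi$ and $\tilde\theta'\ge\theta'$. The addition formula for the cosine yields
$$\cos\tfrac{\tilde\theta}2\le\cos\tfrac\theta2\cos\tfrac\varphi2,\qquad \cos\tfrac{\tilde\theta'-\theta}2\le\cos\tfrac{\tilde\theta'-\tilde\theta}2\cos\tfrac\varphi2 .$$
As $\Gamma$ is non-increasing in its second argument,
$$G(\tilde a)\le\cos^2\tfrac\varphi2\;\Gamma(\theta,\tilde\theta')\le\cos^2\tfrac\varphi2\;G(a).$$
Equivalently,
$$G(a)-G(\tilde a)\ge\tfrac14\,G(a)\,\|u(a)-u(\tilde a)\|^2.\tag{10}$$
This also holds for $\tilde\theta=\pi$, where $G(\tilde a)=0$.

Thus $G$ decreases from $2\ell$ to $0$ along each arc and equals $\beta$ at exactly one point of each. Call these points $p$ and $q$. The directions $u(a)$ with $G(a)\ge\beta$ form an arc of the unit circle with endpoints $u(p)$ and $u(q)$. Let $h$ be its midpoint and $\alpha=h^Tu(p)=h^Tu(q)$. Then $s(a)$ has the sign of $G(a)-\beta$.

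If $a$ lies on the same boundary arc as $p$, apply (10) to $a$ and $p$ in the appropriate order. The larger of the two values of $G$ is at least $\beta$, so
$$|G(a)-\beta|\ge\tfrac\beta4\|u(a)-u(p)\|^2\ge\tfrac\beta4\,s(a)^2 .$$
The other arc is handled with $q$. This proves (9).

Finally, the ray from $x$ in the direction $h$ meets $\partial K$ at a point $a$ with $\beta\le G(a)\le2\|a-x\|$. Hence $x+\frac\beta2h\in K$. ■

Under Assumption 1, apply the lemma with $y=x^\star$, and write $G_i=G(a_i)$ and $s_i=s(a_i)$. If $x=a_j$, set $s_j=-1-\alpha$. Then (9) holds for $j$ as well, because $G_j=0$ and $-2\le s_j\le0$. In all cases, the one-sided derivative of $\tau_i$ along $h$ is $-(s_i+\alpha)$.

Moreover, $s_i=\lim_{t\downarrow0}(h^Tu_i(x+th)-\alpha)$. So whenever $x+th\in K$ for small $t>0$, the definition of $\kappa$ gives
$$\sum_is_i^2\ge m\kappa.\tag{11}$$

Now choose $\beta=\frac1m\sum_iG_i$, so that the residuals of $f_0$ at $x$ are $G_i-\beta$. Let $e=(x^\star-x)/\ell$. If $x^\star\notin\mathcal A$, then convexity of $\tau_i$ gives
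$$G_i\ge\ell\big(1+e^Tu_i(x^\star)\big)\ge\tfrac\ell2\big(1+e^Tu_i(x^\star)\big)^2.$$
Hence $\beta\ge\kappa\ell/2$. By continuity, this also holds for $x^\star\in\mathcal A$. From (9), (11), and the power mean inequality, we obtain
$$f_0'(x;h)=-2\sum_i(G_i-\beta)s_i\le-\frac\beta2\sum_i|s_i|^3\le-\frac\beta2\,m\kappa^{3/2},$$
$$f_0(x)=\sum_i(G_i-\beta)^2\ge\frac{\beta^2}{16}\sum_is_i^4\ge\frac{\beta^2}{16}\,m\kappa^2 .$$
Taking $b=0$ in (1) also shows that $f_0(x)\le m\ell^2$. We have proved the following.

*Theorem 2:* Under Assumption 1, let $x\in K$ and $\ell=\|x-x^\star\|>0$. There is a unit vector $h$ with $x+\frac{\kappa\ell}4h\in K$ and
$$f_0'(x;h)\le-\tfrac14\,m\kappa^{5/2}\,\ell.\tag{12}$$
In particular, $x^\star$ is the only stationary point of $f_0$ on $K$. Moreover,
$$\tfrac1{64}\,m\kappa^4\ell^2\le f_0(x)\le m\ell^2.\tag{13}$$

### C. Estimation Error and Uniqueness of Stationary Points

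We continue under Assumption 1. Let $\xi_i=g_i-\frac1m\sum_jg_j$ and $S_k=\xi_1+\dots+\xi_k$. We measure the noise by
$$\Delta=\max_{1\le k\le m}S_k-\min_{1\le k\le m}S_k .$$
If the $g_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, then $(S_k)$ has the law of $(\sigma\sqrt m\,B(k/m))$, where $B$ is a standard Brownian bridge. The classical identity $\Pr(\max B>t)=e^{-2t^2}$ gives
$$\Pr\big(\Delta>t\sigma\sqrt m\big)\le2e^{-t^2/2}\qquad(t>0).\tag{14}$$

Since $S_m=0$, summation by parts gives $\sum_i\xi_i\psi_i=\sum_k(S_k-c)(\psi_k-\psi_{k+1})$ for any numbers $c,\psi_1,\dots,\psi_m$, where $\psi_{m+1}=\psi_1$. Choosing $c$ midway between the extremes of $S_k$ yields
$$\Big|\sum_i\xi_i\psi_i\Big|\le\frac\Delta2\sum_k|\psi_{k+1}-\psi_k|.\tag{15}$$

Now $f=f_0-2\sum_i\xi_i\tau_i+\text{const}$. For $x\in\operatorname{int}K$, the vectors $u_i(x)$ are in cyclic order. Hence, for a unit vector $h$, the cyclic sequence $h^Tu_i(x)$ has variation at most $4$. By (15) and continuity,
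$$\|\nabla f(x)-\nabla f_0(x)\|\le4\Delta\qquad\text{for all }x\in K\setminus\mathcal A.\tag{16}$$
Thus $f-f_0$ is $4\Delta$-Lipschitz on $K$. By (12), every stationary point $x$ of $f$ satisfies
$$\tfrac14m\kappa^{5/2}\|x-x^\star\|\le4\Delta.\tag{17}$$

For uniqueness, we use the Hessian decomposition of [6], with the noise term estimated by (15). Suppose that $\delta:=\min_i\|x^\star-a_i\|>0$, and let
$$\mathcal B=\{x\in K:\|x-x^\star\|\le\kappa\delta/8\}.$$
For $x\in\mathcal B$ and a unit vector $h$,
$$\tfrac12h^T\nabla^2f(x)h=h^TJ(x)h+\sum_i(r_i^0-\xi_i)\psi_i,\qquad\psi_i=\frac{1-(h^Tu_i(x))^2}{\tau_i(x)},$$
where the $r_i^0$ are the residuals of $f_0$ at $x$. Here $\tau_i(x)\ge\rho_0:=\delta/2$. By (13), $\sum_i|r_i^0|\le m\|x-x^\star\|$, so $|\sum_ir_i^0\psi_i|\le m\kappa/4$.

To bound the noise term, use polar coordinates $(\rho,\vartheta)$ centered at $x$ with axis $h$. Then $\psi_i$ is the value at $a_i$ of
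$$\psi=\sin^2\vartheta\cdot\min\{1/\rho,\ \rho/\rho_0^2\}.$$
Since $\sin^4\vartheta+\sin^22\vartheta\le4/3$, the local Lipschitz constant of $\psi$ is at most $1.2/\max\{\rho,\rho_0\}^2$. The part of $\partial K$ within distance $t$ of $x$ has length at most $2\pi t$, because it lies on the boundary of a convex subset of a disc of radius $t$. Hence the variation of $\psi$ along $\partial K$ is at most
$$1.2\int_{\rho_0}^\infty2\pi t\cdot\frac2{t^3}\,dt\le\frac{32}\delta .$$
By (15), $|\sum_i\xi_i\psi_i|\le16\Delta/\delta$. Since $m\kappa\le h^TJh\le m$, we conclude that
$$m\kappa\,\mathrm{Id}\preceq\nabla^2f\preceq3m\,\mathrm{Id}\quad\text{on }\mathcal B\qquad\text{whenever }\Delta\le m\kappa\delta/64.\tag{18}$$

If $\Delta\le m\kappa^{7/2}\delta/128$, then (17) places all stationary points in the convex set $\mathcal B$, and by (18) there is at most one. A minimizer of $f$ over $K$ exists and is stationary. This establishes the next result.

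*Theorem 3:* Suppose that Assumption 1 holds.

(a) For every noise vector, every stationary point $x$ of $f$ on $K$ satisfies
$$\|x-x^\star\|\le\frac{16\Delta}{m\kappa^{5/2}}.$$

(b) If $\delta>0$ and $\Delta\le m\kappa^{7/2}\delta/128$, then the ML estimate $\hat x$ is the only stationary point of $f$ on $K$.

For i.i.d. Gaussian errors, (14) shows that the following hold with probability at least $1-2e^{-t^2/2}$. The bound in (a) is at most $16t\sigma/(\kappa^{5/2}\sqrt m)$, and (b) applies if $\sigma\le\kappa^{7/2}\delta\sqrt m/(128t)$.

### D. Global Convergence of the Gradient Descent Method

The gradient of $f$ is not Lipschitz near the sensors, so we track the iterates through $f_0$. Let $x\in K\setminus\mathcal A$ and $z\in K$. Then
$$0\le\tau_i(z)-\tau_i(x)+u_i(x)^T(z-x)\le\frac{\|z-x\|^2}{2\tau_i(x)} .$$
The noiseless residuals at $x$ satisfy $r_i^0=G_i-\beta\le2\tau_i(x)$. Keeping $b$ at its optimal value for $x$, we get
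$$f_0(z)\le\sum_i\big(r_i^0+\tau_i(z)-\tau_i(x)\big)^2\le f_0(x)+\nabla f_0(x)^T(z-x)+3m\|z-x\|^2.\tag{19}$$

The point $x^+$ produced from $x$ by (4) minimizes
$$P(z)=\nabla f(x)^T(z-x)+4m\|z-x\|^2$$
over $K$. By (16), (19), and the inequality $4\Delta t\le mt^2+4\Delta^2/m$,
$$f_0(x^+)\le f_0(x)+P(x^+)+4\Delta^2/m .$$
Let $\ell=\|x-x^\star\|$, and compare $x^+$ with $z=x+th$, where $h$ is given by Theorem 2 and $t=\kappa^{5/2}\ell/40$. (If $\ell=0$, take $z=x$.) This point lies in $K$, and
$$P(z)\le-\tfrac14m\kappa^{5/2}\ell t+5mt^2+\frac{4\Delta^2}m=-\frac{m\kappa^5\ell^2}{320}+\frac{4\Delta^2}m .$$
Together with (13), this gives
$$f_0(x^+)\le\Big(1-\frac{\kappa^5}{320}\Big)f_0(x)+\frac{8\Delta^2}m.\tag{20}$$
By our definition of the gradient at a sensor, (20) extends to $x\in\mathcal A$ by taking a limit.

*Theorem 4:* Under Assumption 1, for every noise vector and every $x^0\in K$, the iterates (4) satisfy
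$$\|x^k-x^\star\|\le\frac{8D}{\kappa^2}\,e^{-\kappa^5k/640}+\frac{405\,\Delta}{m\kappa^{9/2}}.\tag{21}$$
If in addition $\delta>0$ and $\Delta\le m\kappa^{11/2}\delta/6480$, then
$$\|x^k-\hat x\|\le\delta\Big(1-\frac\kappa8\Big)^{k-k_0}\qquad\text{for all }k\ge k_0:=\Big\lceil\frac{640}{\kappa^5}\ln\frac{128D}{\kappa^3\delta}\Big\rceil.$$

*Proof:* Iterating (20) gives
$$f_0(x^k)\le e^{-\kappa^5k/320}\,mD^2+\frac{2560\Delta^2}{m\kappa^5}.$$
The lower bound in (13) then yields (21).

Under the additional assumptions, both terms in (21) are at most $\kappa\delta/16$ for $k\ge k_0$, so these iterates lie in $\mathcal B$. By Theorem 3, $\hat x\in\mathcal B$, and $\hat x$ is a fixed point of (4). By (18), the map $x\mapsto x-\nabla f(x)/(8m)$ is $(1-\kappa/8)$-Lipschitz on $\mathcal B$. The claim follows because $\Pi_K$ is non-expansive and $\mathcal B$ has diameter less than $\delta$. ■

For i.i.d. Gaussian errors with $\sigma\le\kappa^{11/2}\delta\sqrt m/(6480t)$, the noise condition holds with probability at least $1-2e^{-t^2/2}$.

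### E. Arbitrarily Corrupted Sensors

Non-line-of-sight propagation can make a few of the $g_i$ very large. One remedy is to minimize absolute residuals; see [17], where local stability of a solver is established. In the coordinates of (1), the objective is
$$F(x,b)=\sum_i\big|\tau_i(x)-\tau_i(x^\star)-g_i-b\big|.$$

*Corollary 2:* Suppose that Assumption 1 holds and that $g_i=0$ outside a set $O$ with $|O|<\kappa m/8$. Then $(x^\star,0)$ is the only stationary point of $F$ on $K\times\mathbb R$, whatever the values of $g_i$ on $O$.

*Proof:* Since $F$ has a minimizer, it suffices to find a descent direction at each $(x,b)\ne(x^\star,0)$. Put $\ell=\|x-x^\star\|$ and $\beta=b+\ell$. The residuals outside $O$ are $G_i-\beta$, where $G_i=0$ if $\ell=0$.

If $\beta\notin[0,2\ell]$, these residuals are non-zero and have one sign. Changing $b$ then decreases $F$ at a rate of at least $m-2|O|>0$. This covers the case $\ell=0$.

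Otherwise, take $(h,\alpha)$ from Lemma 1 if $\beta>0$. If $\beta=0$, take $h=(x^\star-x)/\ell$ and $\alpha=-1$; then $s_i\ge0$, and $G_i=0$ forces $s_i=0$. In both cases (11) holds, and $s_i\ne0$ implies $(G_i-\beta)s_i>0$. Along the direction $(h,-\alpha)$, residual $i$ changes at rate $-s_i$. Since $|s_i|\le2$, the derivative of $F$ in this direction is at most
$$-\sum_i|s_i|+2\sum_{i\in O}|s_i|\le-\frac{m\kappa}2+4|O|<0.\qquad■$$

### F. Heterogeneous Media

Let $K\subset\mathbb R^2$ now be diffeomorphic to a closed disc and carry a smooth Riemannian metric for which $\partial K$ is strictly convex. An example is the travel-time metric on a round disc for any smooth positive wave speed that is constant near the boundary.

We use a standard consequence of strict convexity: any two points are joined by a shortest path, and every shortest path is a geodesic that can meet $\partial K$ only at its endpoints, where it does so transversally. Shortest paths need not be unique.

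Define $f$ and $f_0$ by (1), using the first-arrival times $\tau_i(x)=\operatorname{dist}(x,a_i)$.

*Theorem 5:* In this setting, let $a_1,\dots,a_m\in\partial K$ be distinct with $m\ge3$, let the weights be positive, and let $x^\star\in K$.

(a) The point $x^\star$ is the only stationary point of $f_0$ on $K$.

(b) For every $\varepsilon>0$ there is $\eta>0$ such that, if $\max_i|g_i|\le\eta$, all stationary points of $f$ lie within $\varepsilon$ of $x^\star$.

(c) If $x^\star\in\operatorname{int}K$ and the $\tau_i$ are $C^2$ near $x^\star$, then $f$ has exactly one stationary point for all sufficiently small $g$.

*Proof:* We begin with a non-branching property:

(N) Shortest paths from a point $z$ to two distinct boundary points meet only at $z$.

Indeed, another common point would lie in the relative interior of both paths. Switching from one path to the other there gives a shortest path, which must be smooth. The two geodesics would therefore coincide until they reach $\partial K$.

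Fix $x\in K$ with $x\ne y:=x^\star$, and let $E(z)=\operatorname{dist}(x,z)-\operatorname{dist}(y,z)$.

*Step 1: signs of the residuals.* We claim that no four distinct points $z_1,\dots,z_4$ in cyclic order on $\partial K$ satisfy
$$\min\{E(z_1),E(z_3)\}\ge\max\{E(z_2),E(z_4)\}.$$
Suppose otherwise. Join $y$ to $z_1$ and $z_3$, and join $x$ to $z_2$ and $z_4$, by shortest paths. Since $K$ is a disc, the resulting curves meet. Say that $z$ lies on the paths from $y$ to $z_1$ and from $x$ to $z_2$; the other cases are the same. The triangle inequalities through $z$ give
$$\operatorname{dist}(x,z_1)+\operatorname{dist}(y,z_2)\le\operatorname{dist}(x,z_2)+\operatorname{dist}(y,z_1).$$
This says $E(z_1)\le E(z_2)$, so equality holds. Hence $z$ lies on shortest paths from each of $x,y$ to each of $z_1,z_2$. By (N), $z=x$ and $z=y$, a contradiction.

Let $b$ be optimal for $f_0$ at $x$, and put $r_i=E(a_i)-b$. By the claim, $E$ equals $b$ at no more than two boundary points. So the $r_i$ do not all vanish, and since $\sum_iw_ir_i=0$, both signs occur. The claim also shows that
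$$\partial_+=\{z\in\partial K:E(z)>b\}$$
is an arc. It does not contain $x$, because $E$ is smallest at $x$. For the same reason, $r_i<0$ if $a_i=x$.

*Step 2: separation of directions.* For $a_i\ne x$, let $U_i$ be the compact set of unit initial velocities of shortest paths from $x$ to $a_i$. Let $H$ be the closed outward half of the unit circle at $x$ if $x\in\partial K$, and let $H=\emptyset$ otherwise. If $a_i=x$, put $U_i=H$. The sets
$$U_+=\bigcup_{r_i>0}U_i,\qquad U_-=H\cup\bigcup_{r_i<0}U_i$$
are non-empty and compact. They are disjoint by (N) and transversality.

Take two distinct directions in $U_+$. Their shortest paths, together with the possibly trivial subarc of $\partial_+$ between the endpoints, form a Jordan curve $C$. The inside of $C$ lies in $\operatorname{int}K$. The two directions cut the unit circle into two open arcs, one pointing inside $C$ and one pointing outside.

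A shortest path from $x$ to a sensor $a_i\neq x$ with $r_i<0$ meets $C$ only at $x$, by (N), and ends on $\partial K$. Its initial direction therefore points outside $C$. The same is true of $H$ when it is non-empty, since it is connected, avoids $U_+$, and contains the outward normal.

Hence no two points of $U_+$ separate two points of $U_-$ on the circle. The two sets thus lie in disjoint closed arcs, and a line separates them strictly. That is, there are a tangent vector $h\ne0$ and a number $\alpha$ with
$$\langle h,u\rangle>\alpha\ \text{ on }U_+,\qquad\langle h,u\rangle<\alpha\ \text{ on }U_-.\tag{22}$$
The direction of $h$ maximizes $\langle h,\cdot\rangle$ on the circle, so it is not in $H$. Thus $h$ points strictly inward if $x\in\partial K$.

*Step 3: descent.* Regard $h$ as a constant vector field on $\mathbb R^2$. The $\tau_i$ are Lipschitz. At almost every $z$, they are all differentiable, with Riemannian gradients $-u_i(z)$, where $u_i(z)$ is the unit initial velocity of a shortest path to $a_i$. At such points,
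$$\partial_hf(z)=-2\sum_iw_i\,r_i(z)\big(\langle h,u_i(z)\rangle-\alpha\big).$$

As $z\to x$ and $g\to0$, we have $r_i(z)\to r_i$, and all limit points of $u_i(z)$ lie in $U_i$. For $a_i\neq x$, this holds because limits of shortest paths are shortest paths. For $a_i=x$, it holds because the paths shrink to $x$ and arrive there with outward velocity.

By (22), there are $c,\eta>0$ such that $\partial_hf\le-c$ almost everywhere in a fixed neighborhood of $x$ in $K$, whenever $\max_i|g_i|\le\eta$. Fubini's theorem and continuity give
$$f(z+th)\le f(z)-ct$$
for all $z\in K$ near $x$ and all small $t>0$. So a neighborhood of $x$ contains no stationary point.

Finitely many such neighborhoods cover the points of $K$ at distance at least $\varepsilon$ from $x^\star$. This proves (b), and (a) follows by taking $g=0$.

For (c), the $m\ge3$ directions $u_i(x^\star)$ are distinct by (N), so $\nabla^2f_0(x^\star)\succ0$. Hence $f$ is strongly convex on a fixed small ball about $x^\star$ for all small $g$. By (b), this ball contains every stationary point. ■

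## V. Examples

The following examples are analytical. The first two apply the results, and the others show their limits.

**Example 1.** The array in [6] consists of the corners and edge midpoints of $K=[-40,40]^2$. By (5), $\kappa\ge1/32$. Thus Assumption 1 holds for every source in the square, including the source $(30,10)$ used there.

The second source in [6] is $(120,150)$, which is outside the hull. It lies in the unbounded convex region
$$\Omega=\{z:\ 0<z_2-z_1<40,\ \ z_2<2z_1-40\},$$
which meets no line through two sensors. By Theorem 1(a), this source is the only stationary point of $f_0$ in $\Omega$.

**Example 2.** Let $K$ be a disc with $m\ge3$ equally spaced sensors on its boundary, and let $j=\lfloor m/3\rfloor\ge m/5$. Consider the $j$ disjoint triples $\{i,i+j,i+2j\}$, $1\le i\le j$. By the inscribed angle theorem, the directions from any $x\in K\setminus\mathcal A$ to the members of a triple are at least $\pi/5$ apart. They therefore span a triangle of width at least $1-\cos(\pi/5)$. Summing over the triples in (3) gives
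$$\kappa\ge\frac{(1-\cos(\pi/5))^2}{10}>\frac1{300}\qquad\text{for every }m.$$

For a fixed interior source, Theorems 3 and 4 thus give error $O(\sigma/\sqrt m)$ and tolerate $\sigma$ up to a constant times $\sqrt m$. Neither order can be improved. The Cramér–Rao bound on the mean-squared error is $\sigma^2\operatorname{trace}J(x^\star)^{-1}\ge4\sigma^2/m$. Also, the Kullback–Leibler divergence between the data distributions of any two sources in $K$ is at most $mD^2/(2\sigma^2)$, so the sources cannot be distinguished when $\sigma\gg D\sqrt m$.

**Example 3.** The restriction to $K$ cannot be dropped in general. Take the sensors $(3,0)$, $(4,\pm3)$, $(9,\pm12)$, which are in convex position, and the source $(4,0)$, which is inside their hull. Each sensor is exactly $2$ farther from the origin than from the source. So the origin, which is outside the hull, is a second zero of $f_0$. This is an instance of the ambiguity described in [12].

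**Example 4.** Convex position does not suffice in $\mathbb R^3$. The sensors $(\pm3,0,4)$, $(0,\pm6,8)$, $(0,0,-1)$, $(0,0,10)$ are the vertices of their hull, which has the origin in its interior. The first four are affinely independent. They are not regular at the origin, since their directions all have third coordinate $4/5$. By Theorem 1(b), some interior source and some weights produce another local minimizer inside the hull.

**Example 5.** It matters that the emission time is estimated. If it is known, the noiseless objective is $\sum_iw_i(\tau_i(x)-\tau_i(x^\star))^2$. Place sensors at the corners of a square, with weight $1$ on one diagonal and a small weight on the other. For an interior source off the first diagonal, this objective has a local minimizer near the mirror image of the source, by the perturbation argument in Theorem 1(b). By Corollary 1, the TDOA objective with the same weights has no such point.

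## VI. Conclusion

We showed that inside a planar array in convex position, the noiseless ML objective for TDOA-based localization has a single stationary point. For a source away from the sensors and noise below an explicit threshold, projected gradient descent therefore finds the ML estimate over the search region from any initial point. The noiseless result is a case of a local-to-global principle that holds in every dimension, and it persists in smooth planar media with strictly convex boundary.

The constants and the powers of $\kappa$ in our bounds are conservative. Our necessity results concern all weightings at once, so it remains open which other arrays, particularly in three dimensions, have no spurious local minima under equal weights.
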